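# The Optimal Radius for Collaborative Preference Alignment under Data Deficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients who weigh several objectives differently, and who hold little data, can train one shared initialization and personalize it later. Yang, Yuan and Yang (2026) proved that their method, APO, brings every client within a radius $\epsilon_0$ of its Chebyshev optimum. Their theorem uses one local step, exact gradients, and hypotheses on the algorithm's own directions and trajectory. We ask: **what is the smallest radius that a shared initialization can reach, and how much data does reaching it take?** We first extend their theorem to any number of local steps, and show that APO can stall on strongly convex quadratics. We then give a different aggregation rule. Under a Polyak–Łojasiewicz condition on the possibly nonconvex losses, it reaches $\epsilon_\star+\varepsilon$, where $\epsilon_\star$ is the best radius of any shared model on the given instance. For $n$ clients, $m$ objectives, loss variance $\sigma_0^2$ and failure probability $\delta$, the leading term of its sample complexity is $\sigma_0^2\log(nm/\delta)/\varepsilon^2$. This term involves neither the dimension nor the condition number, and we prove a matching lower bound. The same method gives few-shot adaptation from a fixed total sample budget.

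## 1 Introduction

In multi-objective preference alignment, a client scores a model by the largest of its preference-weighted losses. A client with a few dozen examples cannot minimize this score reliably, so it is natural to start from a model trained by a cluster of clients. The quality of that model is measured by its *radius*, the largest suboptimality that any member suffers.

Yang, Yuan and Yang (2026), cited below as YYY, introduced Approximate Pareto Optimality (APO) for this problem. Each client chooses a direction by a linear program (LP), and the server averages the directions. Their main theorem gives geometric convergence to a radius $\epsilon_0$. As they point out, it assumes a descent margin for the LP direction, and $\epsilon_0$ contains a tolerance that need not be small. It covers neither multiple local steps nor finite samples.

There are two obstacles to a stronger result. The first is the LP itself, which can stop at a suboptimal point. The second is statistical. Balancing objectives requires estimates of the loss *values*, and a step-by-step analysis multiplies their errors by the condition number $\kappa$. So the question is: **can the best possible radius be reached at a leading sample cost that does not depend on conditioning?**

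We show that it can. Our server chooses all gradient weights jointly, by a prox-linear step. It measures the loss values once per stage and then carries them along the path using the gradient estimates. The largest estimated loss decreases deterministically, so the measurement error is paid once per stage instead of once per step.

Our results are as follows. **1)** We extend the APO guarantee to any number of local steps, and show that its descent-margin hypothesis cannot be dropped even under strong convexity (Theorem 1, Proposition 2). **2)** With the new rule, we reach the instance-optimal radius from finite samples, with no assumption on directions or trajectories (Theorem 3). **3)** We obtain fixed-budget adaptation at nonsmooth optima (Corollary 6). **4)** We prove that the leading term of the sample complexity is optimal up to an absolute constant (Theorem 7).

## 2 Related Work

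**Preference-Specific and Collaborative Optimization.** YYY is the closest work. Its LP comes from the EPO search of Mahapatra and Rajan (2020), who later proved linear convergence of a variant for one learner started on the Pareto front (Mahapatra and Rajan, 2021). Guo et al. (2026) serve many clients with a few models through a smoothed Chebyshev set scalarization. Tanabe et al. (2020) introduced a multiobjective Polyak–Łojasiewicz (PL) inequality, under which deterministic descent approaches weak Pareto optimality linearly. We impose their inequality on subfamilies of the losses, which lets us target a prescribed trade-off.

**Minimax Excess Risk and Stochastic Prox-Linear Methods.** Our radius is a Chebyshev version of the minimax regret of Agarwal and Zhang (2022). Zhang et al. (2023) treat that problem for convex losses by estimating each minimal risk, and our two phases follow this idea.

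The prox-linear step is classical (Nesterov, 2004; Drusvyatskiy and Lewis, 2018). Zhang and Xiao (2020), Tran-Dinh et al. (2020) and Wu and Grimmer (2024) prove stationarity guarantees for variance-reduced versions. In the descent inequality of Zhang and Xiao (their Lemma 4), the value error enters at every step. Combining it directly with a PL inequality requires value accuracy $\varepsilon/\kappa$, hence order $\kappa^2\sigma_0^2/\varepsilon^2$ samples. Theorem 3 removes the factor $\kappa^2$.

Our gradient estimator is SARAH (Nguyen et al., 2017). Our value estimator is a recursive form of the first-order correction that Zhang and Xiao use with SVRG.

## 3 Methodology

We recall the setting, examine APO, and then present the new rule and its guarantees. Proofs are in Appendix A.

### 3.1 Preliminaries and Problem Setup

Fix a cluster of $n$ clients and a Euclidean parameter space. Client $i$ has losses $l_i^{(1)},\dots,l_i^{(m)}\ge0$ and a positive preference vector $\boldsymbol\lambda_i$. Put $M=nm$ and
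$$f_{ij}=\lambda_i^{(j)}l_i^{(j)},\qquad \psi_i=\max_j f_{ij},\qquad \psi_i^*=\inf\psi_i,\qquad R_i=\psi_i-\psi_i^* .$$
The **optimal radius** is
$$\epsilon_\star=\inf_w\max_i R_i(w).$$
We write $a=(i,j)$. For a probability vector $p$ on these pairs, let $g_p(w)=\sum_a p_a\nabla f_a(w)$.

**Assumption 1 (Smoothness and variance).** There are $N$ i.i.d. observations $z$. Each defines $L$-smooth functions $f_a(\cdot;z)$ whose values and gradients are unbiased for those of $f_a$. For all $a$ and $w$,
$$\mathbb E|f_a(w;z)-f_a(w)|^2\le\sigma_0^2,\qquad \mathbb E\|\nabla f_a(w;z)-\nabla f_a(w)\|^2\le\sigma_1^2 .$$

This covers two cases. With *client-specific losses*, an observation is one example from each client, so $N=\min_iN_i$, where $N_i$ is the local sample size. With *shared losses*, clients draw from one distribution and differ only in preference. An observation is then a single example from any client, so $N=\sum_iN_i$, however small each $N_i$ is.

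**Assumption 2 (Pareto–PL).** For some $0<\mu\le L$ and all $w,u,p$,
$$\min_{a\in\operatorname{supp}p}\,[f_a(w)-f_a(u)]\le\frac{\|g_p(w)\|^2}{2\mu}.$$

Equivalently, the Chebyshev function $\max_a(f_a-c_a)$ satisfies the $\mu$-PL inequality for every reference point $c$. The assumption holds for strongly convex losses, and for strongly convex functions of a common model output with uniformly surjective Jacobian. It also allows nonconvex Pareto fronts. Appendix A.1 verifies these claims.

### 3.2 Revisiting APO: Local Steps and a Stalling Example

In APO, the LP direction $d_i(w)$ is a convex combination of the gradients $\nabla l_i^{(j)}(w)$. Each client takes $\tau$ steps of size $\eta$ from $w^t$, ending at $w_{i,\tau}$. The server sets $w^{t+1}=(1-\alpha)w^t+\alpha\sum_i\rho_iw_{i,\tau}$, where $\rho$ is a probability vector.

Write $\bar d=\sum_i\rho_id_i$ and $\bar\lambda_i=\|\boldsymbol\lambda_i\|_\infty$. Let the losses be $L_0$-smooth, and fix $c_d>0$, $b_i\ge0$ and $0<\eta\le1/c_d$. We say that **(DM)** holds at $w$ if, for every $i$:

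- $\|\nabla l_i^{(j)}(w)\|\le B$ for all $j$, and $\|\bar d(w)-d_i(w)\|\le\bar\Delta_i$;
- $\langle\nabla f_{ij}(w),d_i(w)\rangle\ge c_dR_i(w)-b_i$ for every *near-active* $j$, meaning $f_{ij}(w)\ge\psi_i(w)-2\eta\bar\lambda_iB^2$.

Theorem 3.3 of YYY takes $\tau=\alpha=1$ and exact gradients. Its hypotheses give (DM) along the trajectory, and it concludes that
$$\limsup_t R_i(w^t)\le\epsilon_{0,i}:=\frac{\bar\lambda_i}{c_d}\Big(B\bar\Delta_i+\frac{L_0B^2\eta}{2}\Big)+\frac{b_i}{c_d}.$$
In particular, $\epsilon_\star\le\epsilon_0:=\max_i\epsilon_{0,i}$ whenever that theorem applies. YYY leave $\tau>1$ open because the LP direction is discontinuous. Continuity turns out to be unnecessary.

**Theorem 1 (APO with any number of local steps).** *Let $\tau\ge1$ and $\alpha\in(0,1]$. Suppose (DM) holds at all local iterates from round $t_0$ on. Choose $\nu\in[0,L_0]$ such that every $l_i^{(j)}+\frac\nu2\|\cdot\|^2$ is convex, and put $\omega=1-(1-\eta c_d)^\tau$. Then, for $T\ge t_0$,*
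$$R_i(w^T)\le(1-\alpha\omega)^{T-t_0}R_i(w^{t_0})+\epsilon_{0,i}+\frac{\bar\lambda_iB}{c_d}\sum_k\rho_k\bar\Delta_k+\frac{\bar\lambda_i\nu B^2\tau\eta(1+\tau\eta c_d)}{2c_d}.$$

For convex losses, local steps therefore speed up the contraction, and the radius does not depend on $\tau$. The result is still conditional. For this LP, that cannot be avoided.

**Proposition 2 (The LP can stall).** *Give all clients the preference $(\frac13,\frac13,\frac13)$ and the losses*
$$l^{(1)}=w^2-4w+16,\qquad l^{(2)}=4w^2+w+8,\qquad l^{(3)}=13w^2-4w+4 .$$
*Then $\epsilon_\star=0$, and the optimum $w=1$ lies on the preference ray. Started at $w=0$, APO has $R_i(w^t)=1$ for all $t$, for every $\eta$, $\tau$ and $\alpha$.*

### 3.3 Learning the Shared Initialization: Prox-Linear Aggregation with Tracked Values

The inputs are $L,\mu,\sigma_0,\sigma_1$, an accuracy $\varepsilon>0$, a failure probability $\delta\in(0,1)$, and a point $w^0$ with a known bound $\max_iR_i(w^0)\le\Delta_0$. A further parameter $\chi\ge1$ equals $1$ under Assumption 2. We decrease $\mu$ if necessary so that $\kappa=L/\mu$ is an integer at least $2\chi$. For $\chi=1$ this changes $\mu$ by a factor of at most two. Set
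$$\varepsilon'=\frac\varepsilon4,\quad \delta'=\frac{\delta}{n+2},\quad \xi=\frac1{128\chi},\quad H=\Big\lceil\log_2\Big(2+\frac{\Delta_0}{\varepsilon'}\Big)\Big\rceil,\quad \Lambda=\log\frac{320\kappa MH}{\delta'} .$$

Let $\mathrm{Mean}(\gamma,y)$ be the median-of-means estimator of Lemma 8. It uses fresh observations and errs by more than $\gamma$ with probability at most $e^{-y}$. Within one call, all indices $a$ use the same observations.

**The solver.** $\mathrm{Solve}(F)$ takes $F=\max_{a\in A}\phi_a$, where $A$ is a set of pairs and $\phi_a=f_a-c_a$ for known constants $c_a$. Starting from $w^0$, it runs stages $k=H,H-1,\dots,1$, each from the previous output. Stage $k$ uses
$$D=2^k\varepsilon',\qquad q=1+\frac{\sigma_1}{\sqrt{\mu D}},\qquad \gamma=\frac{\xi\sqrt{\mu D}}4,\qquad n_b=\Big\lceil\frac{512q\Lambda}{\xi^2}\Big\rceil .$$
At its starting point $w_0$, it computes estimates $v_a^0$ of $\phi_a(w_0)$ by $\mathrm{Mean}(\xi D,\log(4k^2M/\delta'))$. It computes estimates $g_a^0$ of $\nabla f_a(w_0)$ by $\mathrm{Mean}(\gamma/2,\Lambda)$. Then, for $t=0,1,\dots$:

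1. The server computes
$$s_t=\arg\min_s\Big\{\max_{a\in A}\big(v_a^t+\langle g_a^t,s\rangle\big)+\tfrac L2\|s\|^2\Big\},\qquad w_{t+1}=w_t+s_t,\qquad x_t=L\|s_t\|^2. \tag{1}$$

2. With $\bar f_a$ the average of $f_a(\cdot;z)$ over $n_b$ fresh observations, it sets
$$\begin{aligned}v_a^{t+1}&=v_a^t+\langle g_a^t,s_t\rangle+\big[\bar f_a(w_{t+1})-\bar f_a(w_t)-\langle\nabla\bar f_a(w_t),s_t\rangle\big],\\ g_a^{t+1}&=g_a^t+\nabla\bar f_a(w_{t+1})-\nabla\bar f_a(w_t).\end{aligned}\tag{2}$$

3. If $x_t\le D/(16\kappa)$ or $x_0+\dots+x_t\ge2D$, the stage outputs $w_{t+1}$.

4. Otherwise, it sums the $x$'s since the gradients were last computed by Mean. If the sum exceeds $qD/\kappa$, it *refreshes* every $g_a^{t+1}$ by $\mathrm{Mean}(\gamma/2,\Lambda)$ at $w_{t+1}$.

Values are never refreshed within a stage. Clients report only loss values and gradients.

**Phase I: Estimating the client optima.** For each $i$, compute $u_i=\mathrm{Solve}(\psi_i)$. These runs proceed in parallel and all read the same block of observations. Then estimate every $f_{ij}(u_i)$ by $\mathrm{Mean}(\varepsilon',\log(M/\delta'))$ on one new block. Let $c_i$ be the largest estimate for client $i$.

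**Phase II: Minimizing the largest suboptimality.** On new observations, return $\hat w=\mathrm{Solve}\big(\max_i(\psi_i-c_i)\big)$.

### 3.4 Theoretical Guarantees: From the Optimal Radius to Few-Shot Personalization

**The Shared Initialization Attains the Optimal Radius.** Define
$$\mathcal N=\frac{\sigma_0^2\log(2M/\delta)}{\varepsilon^2}+\Lambda\Big(\frac{\sigma_1^2}{\mu\varepsilon}+\frac{\kappa\sigma_1}{\sqrt{\mu\varepsilon}}+\kappa H\Big).$$
Throughout, $O(\cdot)$ hides only absolute constants.

**Theorem 3 (Main theorem).** *Under Assumptions 1 and 2, the method uses $O(\mathcal N)$ observations and $O(\kappa H)$ communication rounds. With probability at least $1-\delta$,*
$$\psi_i(\hat w)-\psi_i^*\le\epsilon_\star+\varepsilon\qquad\text{for every client } i .$$

No shared model has radius below $\epsilon_\star$, and the bound has no dispersion, step-size or tolerance term. On the instance of Proposition 2 it gives $\varepsilon$, while APO stays at $1$.

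The bracket in $\mathcal N$ agrees, up to logarithms, with the known complexity for a single smooth PL loss (Li et al., 2021). Balancing all clients and objectives thus adds one term, and that term is free of $\kappa$.

For shared losses, $\epsilon_\star$ is controlled by the preference spread. Suppose $\|\boldsymbol\lambda_i-\boldsymbol\lambda_k\|_\infty\le\delta_\lambda$ for all $i,k$, and the clients have minimizers with $\|l(w_i^*)\|_\infty\le L^*$. Then $\psi_i(w_1^*)\le\psi_1^*+\delta_\lambda L^*\le\psi_i^*+2\delta_\lambda L^*$, so $\epsilon_\star\le2\delta_\lambda L^*$.

**A Condition That Also Covers the Descent Margin.** We derive Theorem 3 from a more general statement. Let
$$\operatorname{gap}(w,p)=\max_{(i,j)\in\operatorname{supp}p}\,[\psi_i(w)-f_{ij}(w)].$$
Call $r\in\mathbb R_+^n$ **$(\mu,\chi)$-certified** if, for all $w$ and $p$, some $(i,j)\in\operatorname{supp}p$ satisfies
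$$R_i(w)\le r_i+\chi\operatorname{gap}(w,p)+\frac{\|g_p(w)\|^2}{2\mu}. \tag{3}$$
Decreasing $\mu$ preserves this property.

**Proposition 4 (Sufficient conditions).**

*(a) Under Assumption 2, $(R_i(u))_i$ is $(\mu,1)$-certified for every $u$.*

*(b) If (DM) holds everywhere, then $(\epsilon_{0,i})_i$ is $\big(\eta c_dL_0\min_i\bar\lambda_i,\ 1/(\eta c_d)\big)$-certified.*

*(c) Let $n=1$, let the $f_a$ be $L$-smooth, and let $\mu\le L$. If $\|v\|^2\ge2\mu R_1(w)$ for all $w$ and all Clarke subgradients $v\in\partial\psi_1(w)$, then $0$ is $(\mu/24,\,12L/\mu)$-certified.*

**Theorem 5 (General form).** *Under Assumption 1, the method uses $O(\chi^2\mathcal N)$ observations and $O(\kappa H)$ rounds. With probability at least $1-\delta$, for all $(\mu,\chi)$-certified $r,r'$ and all $i$,*
$$R_i(\hat w)\le\|r\|_\infty+r_i'+\varepsilon .$$

By Proposition 4(a), the infimum of $\|r\|_\infty$ is at most $\epsilon_\star$, and for each $i$ the infimum of $r_i'$ is zero. This gives Theorem 3. Under (b), without Assumption 2, the method reaches $2\epsilon_0+\varepsilon$ from finite samples.

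**Few-Shot Personalization from a Fixed Budget.** The adaptation theorem of YYY (their Theorem 3.4) draws $S$ new examples at every step. It also assumes that $\psi_{\rm new}$ is smooth, which fails at a balanced optimum with conflicting gradients. The case $n=1$ of our results needs neither assumption.

**Corollary 6 (Few-shot adaptation).** *Let a new client satisfy Assumptions 1 and 2, with data independent of $\hat w$. Let it start from $\hat w$, where $R_{\rm new}(\hat w)\le\Delta_0$. Then $O(\mathcal N)$ examples in total, with $M=m$, give suboptimality at most $\varepsilon$ with probability at least $1-\delta$. If only the PL inequality of Proposition 4(c) holds in place of Assumption 2, then $O(\kappa^2\mathcal N)$ examples suffice.*

Suppose the losses are shared and $\boldsymbol\lambda_{\rm new}$ is within $\delta_\lambda$ of some $\boldsymbol\lambda_i$. As in YYY, compare $\psi_{\rm new}$ with $\psi_i$ at $\hat w$ and at a minimizer $w^*_{\rm new}$. On the event of Theorem 3, one may take
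$$\Delta_0=\epsilon_\star+\varepsilon+\delta_\lambda\big(\|l(\hat w)\|_\infty+\|l(w^*_{\rm new})\|_\infty\big).$$

## 4 Lower Bounds

The following bounds apply to every estimator, including one that sees all the sample functions and has unlimited computation.

**Theorem 7 (Necessary sample size).** *Fix $n\ge1$, $m\ge2$, $L\ge3\mu$, $\sigma_0>0$ and $\delta\le1/64$. Suppose an estimator achieves $\max_iR_i(\hat w)\le\epsilon_\star+\varepsilon$ with probability at least $1-\delta$ on every instance of Assumption 1 with $\mu$-strongly convex $f_a$.*

*(a) If $\varepsilon\le\sigma_0/6$, then $N\ge\sigma_0^2\log(M/\delta)/(108\varepsilon^2)$. This holds even when gradients are noiseless and a point of radius at most $3\varepsilon$ is given.*

*(b) If $\varepsilon\le\sigma_1^2/(384\mu)$, then $N\ge\sigma_1^2/(384\mu\varepsilon)$.*

The first term of $\mathcal N$ dominates for all sufficiently small $\varepsilon$. In that range, the minimax sample complexity under Assumptions 1 and 2 is
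$$\Theta\big(\sigma_0^2\log(nm/\delta)/\varepsilon^2\big),$$
with absolute constants. Part (a) uses client-specific losses. For shared losses, its case $n=1$ gives the bound with $\log(m/\delta)$.

For $n=1$ and $m=2$, the hard instance has a balanced optimum. So the $1/S$ adaptation rate that YYY prove for smooth $\psi_{\rm new}$ cannot hold at such optima with $S$ examples in total. The optimal rate there is $1/\sqrt S$.

## 5 Conclusion

Under a PL condition on the losses, a cluster can learn a shared initialization with the best radius its instance allows, at an optimal leading sample cost. This requires changing APO's update rule, as Proposition 2 shows.

The new rule uploads one gradient per objective, and with shared losses Phase I evaluates each example at $n$ models. We do not show that the last two terms of $\mathcal N$ are necessary. We have not verified Assumption 2 for language models, and we report no experiments.

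## References

- A. Agarwal, T. Zhang (2022). Minimax regret optimization for robust machine learning under distribution shift. COLT.
- D. Drusvyatskiy, A. Lewis (2018). Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.*
- P. Guo, T. Zhang, X. Lin, X. Li, Z.-R. Tang, Q. Zhang (2026). Few-for-many personalized federated learning. arXiv:2603.11992.
- H. Karimi, J. Nutini, M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636.
- Z. Li, H. Bao, X. Zhang, P. Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML.
- D. Mahapatra, V. Rajan (2020). Multi-task learning with user preferences: Gradient descent with controlled ascent in Pareto optimization. ICML.
- D. Mahapatra, V. Rajan (2021). Exact Pareto optimal search for multi-task learning and multi-criteria decision-making. arXiv:2108.00597.
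- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.*
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization.*
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- H. Tanabe, E. Fukuda, N. Yamashita (2020). Convergence rates analysis of a multiobjective proximal gradient method. arXiv:2010.08217.
- Q. Tran-Dinh, N. Pham, L. Nguyen (2020). Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. arXiv:2002.07290.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation.*
- Y. Wu, B. Grimmer (2024). Some unified theory for variance reduced prox-linear methods. arXiv:2412.15008.
- L. Yang, Y. Yuan, Z. Yang (2026). Collaborative personalized preference alignment for LLMs under data deficiency. arXiv:2610.05898.
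- J. Zhang, L. Xiao (2020). Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.
- L. Zhang, H. Bai, W.-W. Tu, P. Yang, Y. Hu (2023). Efficient stochastic approximation of minimax excess risk optimization. arXiv:2306.00026.

## Appendix A: Proofs

### A.1 Assumptions

**Equivalent form of Assumption 2.** The subgradients of $F=\max_a(f_a-c_a)$ at $w$ are the vectors $g_p(w)$ with $p$ supported on active indices. Every active $a$ satisfies $F(w)-F(u)\le f_a(w)-f_a(u)$. So Assumption 2 gives the PL inequality $F(w)-\inf F\le\|g_p(w)\|^2/(2\mu)$.

Conversely, fix $w,u,p$. Take $c_a=f_a(w)$ on $\operatorname{supp}p$, and take the other $c_a$ so large that they are inactive at $w$ and $u$. Then $g_p(w)\in\partial F(w)$, and $F(w)-F(u)$ is the left side of Assumption 2.

**Examples.** A minimum is at most an average, so it suffices that every mixture $\sum_ap_af_a$ is $\mu$-PL. This holds with $\mu=\mu_0s^2$ if $f_a=h_a\circ\Phi$, each $h_a$ is $\mu_0$-strongly convex, and $\|\Phi'(w)^\top y\|\ge s\|y\|$ for all $w,y$.

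On the real line it suffices that each $f_a$ is $\mu$-PL. If the derivatives on $\operatorname{supp}p$ are all nonnegative or all nonpositive, apply PL to the one of least magnitude. Otherwise one loss increases on $[w,\infty)$ and another decreases on $(-\infty,w]$, because a PL function has no suboptimal stationary point. The left side of Assumption 2 is then nonpositive.

For example, $h(w)=w^2+3\sin^2w$ is PL (Karimi et al., 2016). The losses $h(w)$ and $h(w-\pi)$ are both strictly concave near the Pareto point $\pi/2$, so their front is nonconvex.

**Proof of Proposition 4.** Write $g=g_p(w)$ and $\operatorname{gap}=\operatorname{gap}(w,p)$.

(a) Some $(i,j)\in\operatorname{supp}p$ has $f_{ij}(w)\le f_{ij}(u)+\|g\|^2/(2\mu)$. Combine this with $\psi_i(w)\le f_{ij}(w)+\operatorname{gap}$ and $f_{ij}(u)\le\psi_i(u)$.

(b) Since $\|\bar d\|\le B$, some $(i,j)\in\operatorname{supp}p$ has $\langle\nabla f_{ij},\bar d\rangle\le\langle g,\bar d\rangle\le B\|g\|$. If $j$ is near-active, (DM) gives
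$$R_i(w)\le\frac{b_i+\bar\lambda_iB\bar\Delta_i+B\|g\|}{c_d}\le\frac{b_i+\bar\lambda_iB\bar\Delta_i}{c_d}+\frac{\mu B^2}{2c_d^2}+\frac{\|g\|^2}{2\mu}.$$
For the stated $\mu$, this is at most $\epsilon_{0,i}+\|g\|^2/(2\mu)$. If $j$ is not near-active, then $\operatorname{gap}>2\eta\bar\lambda_iB^2$. Applying (DM) to an active objective of client $i$ gives $c_dR_i(w)-b_i\le\bar\lambda_iB^2\le\operatorname{gap}/(2\eta)$. Both cases give (3).

(c) Let $u$ minimize $\psi_1+L\|\cdot-w\|^2$. Put $x=L\|u-w\|^2$ and $Y=\operatorname{gap}+\|g\|^2/L$. Since $2L(w-u)\in\partial\psi_1(u)$, we have $R_1(u)\le2(L/\mu)x$. By smoothness and Young's inequality,
$$\psi_1(w)-x\ge\psi_1(u)\ge\sum_ap_af_a(u)\ge\psi_1(w)-\operatorname{gap}-\|g\|\|u-w\|-\frac x2\ge\psi_1(w)-Y-\frac{3x}4 .$$
Thus $x\le4Y$, and $R_1(w)\le R_1(u)+4Y\le12(L/\mu)Y$. ∎

### A.2 The APO Iteration

**Proof of Theorem 1.** Consider a step of client $k$ from a local iterate $w$, and measure its effect on client $i$. Let $y$ be the minimum of $\langle\nabla f_{ij}(w),d_k(w)\rangle$ over near-active $j$. Then $y\le\bar\lambda_iB^2$. Since $\|d_k-d_i\|\le\bar\Delta_k+\bar\Delta_i$, (DM) gives
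$$y\ge c_dR_i(w)-b_i-\bar\lambda_iB(\bar\Delta_i+\bar\Delta_k).$$

As in YYY, every $j$ satisfies $f_{ij}(w)-\eta\langle\nabla f_{ij}(w),d_k\rangle\le\psi_i(w)-\eta y$. For near-active $j$ this follows from the definition of $y$. For other $j$, the left side is at most $\psi_i(w)-\eta\bar\lambda_iB^2$. Adding the smoothness term $\bar\lambda_iL_0B^2\eta^2/2$ gives
$$R_i(w-\eta d_k)\le(1-\eta c_d)R_i(w)+\eta c_d\,e_{ik},\qquad e_{ik}=\epsilon_{0,i}+\bar\lambda_iB\bar\Delta_k/c_d .$$
After $\tau$ steps, $R_i(w_{k,\tau})\le(1-\omega)R_i(w^t)+\omega e_{ik}$.

The function $R_i+\frac{\bar\lambda_i\nu}2\|\cdot-w^t\|^2$ is convex, and $\|w_{k,\tau}-w^t\|\le\tau\eta B$. By Jensen's inequality,
$$R_i(w^{t+1})\le(1-\alpha\omega)R_i(w^t)+\alpha\omega\sum_k\rho_ke_{ik}+\frac{\alpha\bar\lambda_i\nu(\tau\eta B)^2}2 .$$
Unroll this recursion and use $\omega\ge\tau\eta c_d/(1+\tau\eta c_d)$. ∎

**Proof of Proposition 2.** At $w=1$ all three losses equal $13$, and their derivatives are $-2,9,22$. Hence $w=1$ minimizes $\psi_i$, with value $13/3$.

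At $w=0$ the losses are $(16,8,4)$ and the derivatives are $(-4,1,-4)$, so $R_i(0)=1$. The normalized weighted losses are $\hat l=(4,2,1)/7$, so APO is in its balancing mode. Its adjustment vector has entries $\frac13\big(\log\hat l^{(j)}-\sum_k\hat l^{(k)}\log\hat l^{(k)}\big)$, and equals $\frac{\log2}{21}(4,-3,-10)$. The balancing direction, which combines the derivatives with these coefficients, is $d_{\rm bal}=\log2>0$.

The LP maximizes $d\cdot d_{\rm bal}$ over convex combinations $d$ of the derivatives. Its bottleneck constraint is $-4d\ge0$. Its other constraints are lower bounds on products of $d$ with a derivative, and have nonpositive right sides. The weights $(0.1,0.8,0.1)$ give the feasible direction $d=0$. So every optimal solution has $d=0$, and the iterate never moves. ∎

### A.3 Concentration

Both tools below are known (Nemirovski and Yudin, 1983; Pinelis, 1994). We prove the forms that we use.

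**Lemma 8.** *(a) If $\mathbb E\|X-\mathbb EX\|^2\le\sigma^2$, then $O((1+y)(1+\sigma^2/\gamma^2))$ samples estimate $\mathbb EX$ within $\gamma$ with probability at least $1-e^{-y}$.*

*(b) Let $X_k$ be vector martingale differences with $\|X_k\|\le h_k$, where the $h_k$ are predictable and $\sum_kh_k^2\le v$. With probability at least $1-2e^{-y}$, all partial sums have norm at most $\sqrt{2vy}$.*

*Proof.* (a) Form $\lceil8y\rceil$ group means, each from $\max\{1,\lceil36\sigma^2/\gamma^2\rceil\}$ samples. Each is within $\gamma/3$ of $\mathbb EX$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this accurate with probability at least $1-e^{-y}$.

Return the group mean that is the center of the smallest ball containing more than half of the group means. This ball has radius at most $2\gamma/3$ and contains an accurate mean.

(b) Fix $\theta>0$. The function $u\mapsto\cosh(\theta\sqrt u)$ is increasing and convex on $[0,\infty)$. If $\mathbb EX=0$ and $\|X\|\le h$, then $\|x+X\|^2\le\|x\|^2+h^2+2\langle x,X\rangle$. The right side lies in $[(\|x\|-h)^2,(\|x\|+h)^2]$, and its mean is the midpoint. Therefore
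$$\mathbb E\cosh(\theta\|x+X\|)\le\cosh(\theta\|x\|)\cosh(\theta h)\le\cosh(\theta\|x\|)\,e^{\theta^2h^2/2}.$$
By the supermartingale maximal inequality, some partial sum has norm at least $u$ with probability at most $2e^{\theta^2v/2-\theta u}$. Take $u=\sqrt{2vy}$ and $\theta=u/v$. ∎

### A.4 The Solver

Call $\ell$ a **level** for $F=\max_{a\in A}\phi_a$ if, for all $w$ and all $p$ supported on $A$,
$$F(w)\le\ell+2\chi\max_{a\in\operatorname{supp}p}[F(w)-\phi_a(w)]+\frac{\|g_p(w)\|^2}{2\mu}. \tag{4}$$

**Lemma 9.** *$\mathrm{Solve}(F)$ always uses $O(\chi^2\mathcal N)$ observations and at most $32\kappa H$ steps. With probability at least $1-\delta'$, its output has value at most $\ell+\varepsilon'$ for every level $\ell$ with $F(w^0)\le\ell+\Delta_0$.*

*Proof.* Consider stage $k$. Let $t$ be its last step, and put $E=x_0+\dots+x_t$.

**Step 1 (Cost).** The numbers $x_0,\dots,x_{t-1}$ each exceed $D/(16\kappa)$ and sum to less than $2D$. So the stage has $t+1\le32\kappa$ steps and at most $2\kappa/q$ refreshes. Each gradient call to Mean costs $O(\chi^2\Lambda q^2)$ observations, and each step costs $O(\chi^2\Lambda q)$. The stage therefore costs
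$$O\Big(\chi^2\Big[\frac{\sigma_0^2\log(4k^2M/\delta')}{D^2}+\Lambda(q^2+\kappa q)\Big]\Big).$$
Substituting $D=2^k\varepsilon'$ and summing over $k\le H$ gives $O(\chi^2\mathcal N)$.

**Step 2 (The good event).** We show that, with high probability, the following hold for all $a$ and all steps $t'\le t$:

- (G1) $|v_a^0-\phi_a(w_0)|\le\xi D$;
- (G2) $\|g_a^{t'}-\nabla f_a(w_{t'})\|\le\gamma$;
- (G3) the bracket in (2) at step $t'$ is within $\xi x_{t'}/2$ of its conditional expectation.

(G1) fails with probability at most $\delta'/(4k^2)$.

For (G2), fix $a$ and one gradient call to Mean. Its error is at most $\gamma/2$ except with probability $e^{-\Lambda}$. At each later step $t'$, the error gains $n_b$ martingale differences of norm at most $2L\|s_{t'}\|/n_b$. Stop this martingale before the first step that takes the accumulated sum of $x$'s above $qD/\kappa$. This is predictable, because $s_{t'}$ is known before its batch is drawn.

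The stopped martingale covers every estimate used before the next refresh. Its squared increment bounds sum to at most $4L(qD/\kappa)/n_b=4\mu qD/n_b$. By Lemma 8(b), it stays within $\sqrt{8\mu qD\Lambda/n_b}\le\gamma/2$, except with probability $2e^{-\Lambda}$.

For (G3), smoothness puts each sample's contribution to the bracket in $[-x_{t'}/2,x_{t'}/2]$. Hoeffding's inequality gives failure probability at most $2e^{-n_b\xi^2/2}\le2e^{-\Lambda}$ for each $a$ and $t'$.

A stage has at most $32\kappa$ steps and at most $32\kappa$ gradient calls. The total failure probability over all stages is thus at most
$$\sum_k\frac{\delta'}{4k^2}+160\kappa MHe^{-\Lambda}<\delta'.$$
We work on the good event from now on.

**Step 3 (The estimated maximum decreases).** Put $V_{t'}=\max_av_a^{t'}$ and $Y=\max_a(v_a^{t'}+\langle g_a^{t'},s_{t'}\rangle)$. Optimality in (1) gives a probability vector $p^{t'}$, supported on indices attaining $Y$, such that
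$$\sum_ap_a^{t'}g_a^{t'}=-Ls_{t'}. \tag{5}$$
Averaging over $p^{t'}$ gives $Y\le V_{t'}-x_{t'}$. The bracket in (2) has magnitude at most $x_{t'}/2$. So $V_{t'+1}\le Y+x_{t'}/2$, while $v_a^{t'+1}\ge Y-x_{t'}/2$ on the support of $p^{t'}$. Hence
$$V_{t'+1}\le V_{t'}-\frac{x_{t'}}2,\qquad V_{t'+1}-v_a^{t'+1}\le x_{t'}\quad\text{for } a\in\operatorname{supp}p^{t'}. \tag{6}$$
No estimation error appears in (6).

**Step 4 (The value errors drift little).** Let $\zeta_a^{t'}=v_a^{t'}-\phi_a(w_{t'})$. By (2), the increment of $\zeta_a$ equals $\langle g_a^{t'}-\nabla f_a(w_{t'}),s_{t'}\rangle$ plus the deviation in (G3). Young's inequality gives
$$|\zeta_a^{t'+1}-\zeta_a^{t'}|\le\gamma\|s_{t'}\|+\frac{\xi x_{t'}}2\le\xi x_{t'}+\frac{\gamma^2}{2\xi L}=\xi x_{t'}+\frac{\xi D}{32\kappa}.$$
Summing over at most $32\kappa$ steps and using (G1),
$$|\zeta_a^{t+1}|\le\xi(2D+E). \tag{7}$$

**Step 5 (Each stage halves the error bound).** Let $\ell$ be a level with $F(w_0)\le\ell+D$.

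Suppose first that $E\ge2D$. Then (6), (7) and (G1) give
$$F(w_{t+1})\le F(w_0)+3\xi D-\big(\tfrac12-\xi\big)E\le F(w_0)-D+5\xi D\le\ell+D/2 .$$

Suppose instead that $E<2D$. The stopping rule then gives $x_t\le D/(16\kappa)$. By (6) and (7), every $a\in\operatorname{supp}p^t$ satisfies
$$F(w_{t+1})-\phi_a(w_{t+1})\le x_t+8\xi D .$$
By (5), (G2) and smoothness, $\|g_{p^t}(w_{t+1})\|\le2L\|s_t\|+\gamma$. Apply (4) at $w_{t+1}$ with $p=p^t$, and use $2\chi\le\kappa$:
$$F(w_{t+1})-\ell\le\kappa x_t+16\chi\xi D+4\kappa x_t+\frac{\gamma^2}\mu\le\Big(\frac1{16}+\frac18+\frac14+\frac{\xi^2}{16}\Big)D\le\frac D2 .$$

Since $2^H\varepsilon'\ge\Delta_0$, induction over $k=H,\dots,1$ completes the proof. ∎

### A.5 The Optimal Radius and Adaptation

**Proof of Theorem 5.** Each of the $n+1$ runs of Solve sees i.i.d. observations that are independent of its input. A union bound needs no independence between the Phase I runs. So all runs and all estimates defining the $c_i$ succeed with probability at least $1-(n+2)\delta'=1-\delta$. The method reads three blocks of $O(\chi^2\mathcal N)$ observations, and each step takes $O(1)$ rounds.

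*Phase I.* Restricting (3) to vectors $p$ supported on client $i$ shows that $\psi_i^*+r_i'$ is a level for $\psi_i$. Lemma 9 gives $\psi_i^*\le\psi_i(u_i)\le\psi_i^*+r_i'+\varepsilon'$. Hence
$$\psi_i^*-\varepsilon'\le c_i\le\psi_i^*+r_i'+2\varepsilon'. \tag{8}$$

*Phase II.* Let $\phi_{ij}=f_{ij}-c_i$ and $F=\max_{i,j}\phi_{ij}$. Given $w$ and $p$, put $Q=\max_{a\in\operatorname{supp}p}[F(w)-\phi_a(w)]$. Since $\psi_i-c_i\le F$ for all $i$, we have $\operatorname{gap}(w,p)\le Q$. Take the pair $(i,j)$ that (3) supplies for $r$. By (8),
$$F(w)\le\psi_i(w)-c_i+Q\le\|r\|_\infty+\varepsilon'+(\chi+1)Q+\frac{\|g_p(w)\|^2}{2\mu}.$$
Thus $\ell=\|r\|_\infty+\varepsilon'$ is a level for $F$. Also $F(w^0)\le\Delta_0+\varepsilon'\le\ell+\Delta_0$. Lemma 9 gives $\psi_i(\hat w)-c_i\le\|r\|_\infty+2\varepsilon'$ for every $i$. Adding the upper bound in (8) proves the theorem. ∎

**Proof of Corollary 6.** Condition on $\hat w$. For one client $\epsilon_\star=0$, so the first claim is Theorem 3. The second follows from Theorem 5 and Proposition 4(c), with $r=r'=0$. ∎

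### A.6 Lower Bounds

**Proof of Theorem 7.** We use the standard reduction to testing signs. Draw $\theta$ uniformly from $\{\pm1\}^P$. Given $\theta$, an observation has independent coordinates $z_s\in\{\pm1\}$ with means $t\theta_s$, where $0<t\le1/2$.

The two possible laws of one coordinate have KL divergence $t\log\frac{1+t}{1-t}\le4t^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). So any estimate of $\theta_s$ from $N$ observations errs with probability at least
$$\pi=\tfrac14e^{-4Nt^2}.$$
Below, preferences are uniform and $C_0$ is a constant large enough to make all losses nonnegative.

(a) Let $P=n\lfloor m/2\rfloor\ge M/3$, $t=3\varepsilon/\sigma_0$ and $G\ge3\sqrt{\mu P\varepsilon}$. Assign $\lfloor m/2\rfloor$ coordinates of $w\in\mathbb R^P$ to each client. For each of its coordinates $s$, the client has the two weighted losses
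$$C_0+\tfrac\mu2\|w\|^2\pm(Gw_s-\sigma_0z_s).$$
If $m$ is odd, repeat one loss. Assumption 1 holds with noiseless gradients, and
$$\psi_i(w)=C_0+\tfrac\mu2\|w\|^2+\max_{s\text{ assigned to }i}|Gw_s-3\varepsilon\theta_s| .$$
Evaluating at $w=3\varepsilon\theta/G$ shows that $C_0\le\psi_i^*\le C_0+\varepsilon/2$ and $\epsilon_\star\le\varepsilon/2$. Also $R_i(0)\le3\varepsilon$. For $P=1$ this $w$ is the minimizer, because $\mu|w|\le G$, and the losses are equal there.

If $\theta_s\hat w_s\le0$ for some $s$, its client has $R_i(\hat w)\ge5\varepsilon/2>\epsilon_\star+\varepsilon$. So success requires recovering every sign. The posterior factorizes over coordinates, so this has probability at most $(1-\pi)^P$.

If $4Nt^2\le\log(P/(8\delta))$, then $(1-\pi)^P\le e^{-2\delta}<1-\delta$, a contradiction. Since $M/\delta\ge128$, we conclude that
$$4Nt^2>\log\frac M{24\delta}\ge\frac13\log\frac M\delta .$$
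Substituting $t=3\varepsilon/\sigma_0$ proves (a).

(b) Let $t^2=96\mu\varepsilon/\sigma_1^2$, $c=\sigma_1/\sqrt P$ and $\varrho=\sigma_0/\sigma_1$. Take $P$ so large that $c/\varrho\le\mu$. Let all $M$ weighted losses equal
$$C_0+\mu\|w\|^2-c\varrho\sum_sz_s\sin(w_s/\varrho).$$
Their Hessians lie between $\mu I$ and $3\mu I$. The value variance is at most $c^2\varrho^2P=\sigma_0^2$, and the gradient variance is at most $c^2P=\sigma_1^2$. Here $\epsilon_\star=0$.

The expected loss is $C_0+\sum_sh_s(w_s)$. Each $h_s$ is convex and $3\mu$-smooth, with $h_s(0)=0$ and $h_s'(0)=-ct\theta_s$. Hence $h_s(w_s)\ge0$ when $\theta_sw_s\le0$, while
$$\min h_s\le-\frac{c^2t^2}{6\mu}=-\frac{16\varepsilon}P .$$
On success, at most a fraction $1/16$ of the signs are therefore wrong. Taking expectations gives $\pi\le\frac1{16}+\frac1{64}<\frac1{4e}$. So $4Nt^2>1$, which proves (b). ∎
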